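# Multi-shot Load Monitoring under Laplace Noise: An ETH-Tight Worst-Case Decoding Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When smart meter data carry Laplace noise, one step of non-intrusive load monitoring (NILM) fails with probability at most some $q$. Chaining $T$ such steps is guaranteed to work only while $Tq$ is small. We determine how much further an efficient decoder can go. We consider $N$ on/off appliances with exactly known powers, a known initial state, boundedly many switches per slot, and a gap between the power levels reachable in one step. For $q\le 1/2$, we show that a maximum likelihood trajectory can be found with high probability in time $2^{O(\min\{N,Tq\})}\mathrm{poly}(N,T)$. Assuming the randomized exponential time hypothesis (ETH), this exponent is optimal in the worst case, up to a constant factor, when four switches per slot are allowed and $T$ is at least a large constant multiple of $N$. The lower bound applies even to decoders that only beat coin flipping by a constant, and only on instances where maximum likelihood is nearly perfect. Hence polynomial-time decoding extends to $Tq=O(\log T)$ and, under the same hypothesis, no further.

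## I. Introduction

A smart meter reports the total consumption of a household, and NILM tries to tell from this total which appliances are running. A standard defense is to add Laplace noise calibrated to a differential privacy (DP) parameter $\epsilon$ [1]. A consumer who chooses $\epsilon$ would like to know what it does to the attacker's accuracy.

Wang *et al.* [2] have studied this question by bounding the error of a single inference and then chaining inferences over $T$ slots. Their Theorem 5 places the expected accuracy between $1-(T-1)G/2$, where $G$ is a one-shot error bound, and a quantity that tends to $1$ as $T$ grows. The guarantee becomes empty once a constant number of one-shot errors is expected. They attribute this to cascading errors and ask for tighter bounds.

There is room for improvement, because later readings can expose earlier mistakes. We show that the obstacle to using those readings is computational. In the worst case, each additional expected one-shot error multiplies the decoding time by a constant factor, until the time becomes exponential in $N$.

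### A. Related Works

Hart [3] has observed that matching one reading to a set of appliances is an NP-complete subset sum problem. Tang *et al.* [4] have proved that minimizing the number of switching events consistent with the readings is NP-hard. These results concern exact optimization on arbitrary inputs. They do not tie hardness to a noise level, and they do not exclude high accuracy when the data determine the answer. On the algorithmic side, Makonin *et al.* [5] have exploited sparsity in the Viterbi algorithm, and Shaloudegi *et al.* [6] have proposed a semidefinite relaxation.

Dong *et al.* [7] have bounded the probability of distinguishing two usage scenarios, and Farokhi [8] has bounded the error of unbiased estimates of start times. Such statistical limits hold regardless of computing power, so they cannot rule out accurate inference where maximum likelihood succeeds.

Several of our tools are classical. Beam search is the M-algorithm of coding theory [9], and we analyze it with tilted likelihood sums in the manner of Gallager [10]. Our construction uses a cycle whose opposite states look alike, as in Kaijser's filtering example [11], and gates inspired by conservative logic [12]. It hides information by the coset coding of Ozarow and Wyner [13].

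### B. Our Contributions

- *Decoding Beyond the Linear Horizon:* In the model of Section II, beam search of width $e^{O(Tq)}\mathrm{poly}(T)$ returns an exact maximum likelihood trajectory with high probability (Theorem 1).
- *Households That Evaluate Circuits:* We construct households in which the readings force the appliances to evaluate a Boolean circuit, while the noise hides its input. They use four switches per slot and polynomially bounded integer powers within $1\%$ of one another.
- *A Matching Lower Bound:* Under randomized ETH, these households require time $2^{\Omega(\min\{N,Tq\})}$ in the parameter range of Theorem 2. Efficient decoders can therefore extend the horizon from order $1/q$ to order $(1/q)\log(1/q)$, and in the worst case no further (Corollary 1).

Section II formulates the problem. Section III gives the algorithm, and Section IV gives the lower bound. Section V concludes. All proofs are in the Appendix.

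## II. Problem Formulation

### A. Meter Data with DP Noise

A household has $N$ appliances with powers $P\in\mathbb R_{>0}^N$ and state $X_t\in\{0,1\}^N$ at time $t$. The decoder knows $P$, the initial state $X_0$ and all parameters.

**Assumption 1** (Sparsity). For a fixed integer $U$, we have $\|X_t-X_{t-1}\|_0\le U$ for all $t$. A *trajectory* is any such sequence starting at $X_0$.

**Assumption 2** (Exact Powers). The readings are
$$Y_t=\langle P,X_t\rangle+n_t,\qquad t=1,\dots,T,$$
where the $n_t$ are independent Laplace variables of scale $\lambda$.

In the calibration of [2], $\lambda=\delta/(2\epsilon)$, where $\delta/2$ is the sensitivity. That paper also allows bounded fluctuations of the powers. Our lower bound holds even without them, whereas our upper bound uses their absence.

**Assumption 3** (Separation). Any two distinct states $x,x'$ with $\|x-x'\|_0\le 2U$ satisfy $|\langle P,x-x'\rangle|\ge g$, where $g>0$.

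### B. One-shot and Multi-shot Inference

Define
$$q=e^{-g/(2\lambda)}=e^{-g\epsilon/\delta},$$
and assume throughout that $q\le1/2$.

Given $X_{t-1}$, the possible levels at time $t$ are at least $g$ apart. Choosing the one nearest to $Y_t$ takes polynomial time and fails with probability at most $\Pr(|n_t|\ge g/2)=q$. Chaining this rule recovers the whole trajectory with probability at least $1-Tq$. This is the linear guarantee of [2], with an exact one-shot rule in place of its convex relaxation. Without noise, every instance is easy.

As in [2], the accuracy of an estimate $\hat X$ is
$$\alpha=1-\frac{\|\hat X-X\|_1}{NT}.$$
A *maximum likelihood (ML) trajectory* is a trajectory $X'$ minimizing the cost $\sum_t|Y_t-\langle P,X'_t\rangle|$.

**Definition 1.** An instance $(P,X,\lambda)$ is *$\eta$-decodable* if, with probability at least $1-\eta$ over the noise, every ML trajectory has accuracy at least $1-\eta$.

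## III. Decoding Beyond the Linear Horizon

**Algorithm 1: Beam Search of Width $K$**

1. Start with the list containing only $X_0$.
2. For $t=1,\dots,T$, extend each listed trajectory by every step of at most $U$ switches. Keep the $K$ extensions of least accumulated cost, or all of them if there are fewer.
3. Return a listed trajectory of least cost.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Under Assumptions 1 to 3, for every true trajectory and every $\eta\in(0,1)$, Algorithm 1 with*
$$K=\left\lceil\big(64\,T\eta^{-5}e^{C_1Tq}\big)^9\right\rceil$$
*returns an ML trajectory with probability at least $1-\eta$.*

The Viterbi algorithm solves the same problem using $2^N$ states. The cheaper of the two methods therefore needs
$$2^{O(\min\{N,Tq\})}\,\mathrm{poly}(N,T,1/\eta)$$
additions and comparisons.

**Remark:** Two distant states may have almost equal levels, so a wrong trajectory can fit the data well for a long time. The theorem allows for this. The usual Bhattacharyya bound would give an exponent of order $Tq\log(1/q)$. Removing that logarithm is necessary to match the lower bound.

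## IV. A Matching Lower Bound

### A. Main Result

*Randomized ETH* states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$. In this section, decoders are randomized algorithms that receive the readings rounded to $\mathrm{poly}(T)$ bits, for any fixed polynomial.

Let $\mathcal H(N,T,\lambda,\eta)$ be the set of $\eta$-decodable instances that satisfy Assumptions 1 to 3 with $U=4$ and $g=1$, and whose powers are integers of size $O(N^8T/\eta)$ with $\max_iP_i\le1.01\min_iP_i$. The implied constant is the absolute one from Appendix C.

**Theorem 2.** *Assume randomized ETH. For each $\eta\in(0,1/2)$ there are constants $c>0$ and $C\ge1$ with the following property. Let $(N,T,\lambda)$ be functions of an integer $m$, computable in time $2^{o(m)}$, such that*
$$\min\{N,Tq\}\ge Cm,\qquad T\ge CN,\qquad q\le 1/2, \tag{1}$$
*and $T=2^{o(m)}$. Then no decoder running in time $2^{cm}$ achieves $\mathbf E[\alpha]\ge 1/2+\eta$ on every instance of $\mathcal H(N,T,\lambda,\eta)$ for all large $m$.*

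**Corollary 1.** *Fix $\eta\in(0,1/2)$ and consider instances satisfying Assumptions 1 to 3.*

*(i) For each constant $B$, an ML trajectory can be found with probability at least $1-\eta$ in polynomially many operations whenever $Tq\le B\ln T$.*

*(ii) Let $\omega(T)$ be integer valued, nondecreasing, unbounded and computable in time $\mathrm{poly}(T)$. Under randomized ETH, no polynomial-time decoder achieves $\mathbf E[\alpha]\ge1/2+\eta$ on all $\eta$-decodable instances with $U=4$ and $Tq\le\omega(T)\ln T$.*

*(iii) If $\omega(T)\ln T$ is replaced by $T^a$ for a fixed $a>0$, the conclusion of (ii) needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

**Remark:** In terms of the DP parameter, the chained guarantee needs $\epsilon$ above $(\delta/g)\ln T$. Efficient decoders match maximum likelihood down to
$$\epsilon=\frac{\delta}{g}\big(\ln T-\ln\ln T-O(1)\big).$$
Below this level there are households that an unbounded attacker reads almost perfectly, while an efficient attacker cannot guarantee a constant advantage over a coin. These households satisfy the power concentration assumption of [2] for every $\delta\le\min_iP_i/3$, so diverse loads are not the source of the difficulty.

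### B. A Household That Evaluates a Formula

Fix $\eta$ and a constant $A$. Let $\varphi$ be a 3-CNF formula with $m$ variables and at most $Am$ clauses, and fix an index $i^*\le m$. We build a household in which almost every appliance ends up displaying bit $i^*$ of a satisfying assignment. We identify each appliance with its unit vector in $\mathbb Z^N$.

**The ring.** Take sixteen appliances $a_j,b_j$, indexed by $j\in\mathbb Z_8$. The ring is in *position* $j$ when its state is
$$\sigma_j=b_j+a_j+a_{j-1}+a_{j-2}+a_{j-3}.$$
Positions at cyclic distance $d\ge1$ differ in $2+2d$ appliances, so moving to a neighbor takes four switches. We group the positions into three *classes*: $\{0,4\}$, $\{2,6\}$ and $\{1,3,5,7\}$.

A *pass* consists of two moves, from one even class through the odd class to the other even class. It can always be made in exactly two ways. Its *flip bit* is $1$ if it goes through position $3$ or $7$, and $0$ otherwise. We call $a_4$ the *tap*. A pass toggles the tap exactly when its flip bit is $1$.

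**The gates.** A gate has input appliances, fresh output appliances, and up to three *branches*. Firing the gate adds one branch vector to the state.

| Gate | Initial outputs | Inputs | Branch before padding |
|---|---|---|---|
| NOT | $o=1$ | $x=0$ | $+x$ |
| | | $x=1$ | $-x-o$ |
| COPY | $o=1,\ o'=0$ | $x=0$ | $+x-o$ |
| | | $x=1$ | $-x+o'$ |
| OR | $o=1$ | $x=1$ | $-x$ |
| | | $x=0,\ y=1$ | $+x-y$ |
| | | $x=y=0$ | $+x+y-o$ |
| TEST | none | $x=1$ | $-x$ |

We pad each branch $e$ with fresh *private* appliances, so that its vector $v_e$ has exactly two entries $+1$ and two entries $-1$. A private appliance is used by no other branch, and it starts in the state that permits its switch.

A branch keeps the state binary exactly when the inputs have the listed values. Hence NOT, COPY and OR write the correct outputs, and TEST can fire only when $x=1$. We will use two further properties.

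- **(G1)** Every branch has a private appliance. The two branches of NOT have five in total.
- **(G2)** The difference of two distinct branches of one gate has an entry $\pm2$ at an input.

Each output is an input of at most one later gate, and COPY provides fan-out. The only other input is the tap. It is read only by NOT gates, called *tap gates*, which fire in consecutive pairs. The first of a pair records the complement of the tap, and the second restores the tap.

**The code.** Spielman [14] gives a constant $\rho>0$ and polynomial-time constructible binary linear codes of dimension $m$, length $k=O(m)$ and minimum distance at least $\rho k$, with XOR encoding circuits of size $O(m)$. Padding messages with zeros gives such a code for every $m$. Let $H$ be its $m\times k$ generator matrix. Reversing the wires of the encoder gives a circuit of size $O(m)$ for the map $z\mapsto Hz$ over $\mathbb F_2$.

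**The schedule.** Start the ring in position $0$, and put $R=2\lceil q^{-1}\ln(4/(\rho\eta))\rceil$. Each slot carries one instruction: move to a neighbor in a given class, fire a given gate, or wait.

1. Perform $k$ *rounds*. Each consists of $R$ passes followed by a pair of tap gates. Let $z_i$ be the parity of the flip bits in round $i$, so the tap then holds $z_1\oplus\dots\oplus z_i$.
2. From the recorded bits, compute $z$, then $w=Hz$, then $\varphi(w)$, and apply TEST to the result. This takes $O(m)$ gates.
3. Feed a copy of $w_{i^*}$ into a chain of NOT gates, using all but at most five of the remaining appliances. The outputs and private appliances of this chain form the *payload*.
4. Wait until time $T$.

Unused appliances start off. A *run* is a trajectory that follows the schedule. Runs correspond exactly to the flip sequences $\xi\in\{0,1\}^{kR}$ for which $\varphi(Hz)=1$.

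Let $\Omega$ be the set of pairs consisting of a payload appliance and a waiting slot. In any run, each entry in $\Omega$ equals $w_{i^*}$ or its complement, and the construction tells us which.

There are $O(m)$ appliances outside the payload. At most $2kR+N=O(m/q)+N$ slots precede the wait. For $C$ large enough in terms of $\eta$ and $A$, condition (1) therefore ensures that the construction fits and that
$$|\Omega|\ge(1-\eta/4)NT. \tag{2}$$

### C. Choosing the Powers

Let $L\subset\mathbb Z^N$ be the lattice generated by the differences $\sigma_j-\sigma_{j'}$ within each class and the differences $v_e-v_{e'}$ within each gate. We will make these differences invisible to the meter, apart from one unit on each of $b_3$ and $b_7$. The next lemma shows that this preserves separation and admits no unintended trajectories.

**Lemma 1.** *(i) If $r\in L\cap\{-1,0,1\}^N$ is nonzero and $r(b_3)+r(b_7)=0$, then $\|r\|_0\ge9$.*

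*(ii) Let $X$ be a run and $X'$ a trajectory with $U=4$. If $X'_t-X_t\in L$ for all $t$, then $X'$ is a run.*

**Lemma 2.** *In expected time $\mathrm{poly}(T)$ one can compute powers $P$ and numbers $\ell_1,\dots,\ell_T$ with the following properties.*

*(i) In every run, $\langle P,X_t\rangle=\ell_t+\xi_p$ if the ring is at the odd position of pass $p$ at time $t$. At all other times, $\langle P,X_t\rangle=\ell_t$.*

*(ii) If $\varphi$ has exactly one satisfying assignment, every run gives an instance of $\mathcal H(N,T,\lambda,\eta)$.*

### D. Hiding the Assignment

Each flip bit affects a single reading, which reveals it with high reliability when $q$ is small. Nevertheless, the readings as a whole can be simulated without knowing $w$.

For any flip sequence $\xi$, define readings by adding Laplace noise to the levels in Lemma 2(i). Let $\mu$ be their law when $\xi$ is uniform. Let $\mu_w$ be their law when $\xi$ is uniform subject to $Hz=w$.

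**Lemma 3.** *For every $w\in\mathbb F_2^m$, the total variation distance between $\mu_w$ and $\mu$ is at most $\eta/4$.*

Maximum likelihood still finds $w$, because only one value passes the test. A decoder that gains any constant advantage must in effect solve $\varphi$. This reduction is unconditional.

**Proposition 1.** *For all $\eta\in(0,1/2)$ and $A\ge 1$ there is a constant $C\ge1$ with the following property. Suppose (1) holds and a decoder achieves $\mathbf E[\alpha]\ge1/2+\eta$ on all of $\mathcal H(N,T,\lambda,\eta)$. Then the solution of any uniquely satisfiable 3-CNF formula with $m\ge2$ variables and at most $Am$ clauses can be found with probability at least $2/3$, using $O(m\log m)$ decoder calls and $\mathrm{poly}(T)$ additional time.*

## V. Conclusion

Under Assumptions 1 to 3, the linear horizon of chained NILM inference can be extended efficiently by a logarithmic factor on every decodable instance. With four switches per slot, any larger extension in the sense of Corollary 1 would refute randomized ETH. Noise that leaves a household statistically exposed can thus still protect it computationally.

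Our households are engineered, so the lower bound limits general guarantees and does not certify the privacy of a real home. We have not optimized the constants. The complexity for $U\le3$ remains open, as does the extension of Theorem 1 to fluctuating powers.

## Appendix

### A. Proof for Theorem 1

Rescale so that $\lambda=1$ and $q=e^{-g/2}$. To discount rare large noise values, define
$$\psi(u)=\exp\big(2(|u|-g/2)_+\big).$$

**Lemma 4.** *Let $s\in[2/3,3/4]$, let $n$ be a standard Laplace variable, and let $S\subset\mathbb R$ be a finite set whose points are at least $g$ apart. Then, with $C_0=7\cdot9^3$,*
$$\sum_{o\in S}h(o)\le1+C_0q,\qquad\text{where } h(o)=\mathbf E\left[\frac{e^{-s(|n-o|-|n|)}}{\psi(n)}\right].$$

**Proof:** We have $h(o)=\frac12\int e^{F(u)}du$, where
$$F(u)=-s|u-o|-(1-s)|u|-2(|u|-g/2)_+.$$
Hölder's inequality gives $h(o)\le1$. For $o\ge0$, the function $F$ has slope at least $2s-1\ge1/3$ to the left of $u^*=\min\{o,g/2\}$, and slope at most $-1$ to the right. Hence $h(o)\le2e^{F(u^*)}$. By symmetry,
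$$h(o)\le\begin{cases}2e^{-(1-s)|o|},&|o|\le g/2,\\ 2q\,e^{s(g-|o|)},&|o|\ge g/2.\end{cases}$$

Put $a=\min\{g/2,\min_{o\in S}|o|\}$. At most one point has $|o|<g/2$, and that point has $|o|=a$. Every other point has $|o|\ge g-a$. Summing a geometric series on each side of zero, and using $e^{-sg}\le2^{-4/3}$, we obtain
$$\sum_{o\in S}h(o)\le\min\{1,2e^{-(1-s)a}\}+7qe^{sa}.$$
If $a\le4\ln9$, this is at most $1+C_0q$. Otherwise, since $q\le e^{-a}$, it is at most $9e^{-a/4}\le1$. ∎

For a trajectory $X'$, write
$$d_t=|Y_t-\langle P,X'_t\rangle|-|n_t|,\qquad D_t=d_1+\dots+d_t.$$
Thus $D_t$ is its excess cost over the truth up to time $t$. Define
$$Z_t=\sum_{X'_1,\dots,X'_t}e^{-\frac23D_t},\qquad W_t=\sum_{X'_1,\dots,X'_T}e^{-\frac23D_t-\frac34(D_T-D_t)},$$
where the sums range over trajectories of lengths $t$ and $T$, respectively. Let $\Psi=\prod_{t\le T}\psi(n_t)$.

Fix a trajectory of length $\tau-1$. The offsets $\langle P,X'_\tau-X_\tau\rangle$ of its one-step extensions are deterministic, and Assumption 3 puts them at least $g$ apart. We can therefore apply Lemma 4 one slot at a time, starting from the last. Since $\psi\ge1$, this gives
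$$\mathbf E[Z_t/\Psi]\le e^{C_0Tq},\qquad \mathbf E[W_t/\Psi]\le e^{C_0Tq}.$$
Moreover, $|n_t|$ is exponential with mean $1$, so $\mathbf E[\psi(n_t)^{1/4}]=(1-q)+2q=1+q$.

By Markov's inequality, $\Psi\le(2/\eta)^4e^{4Tq}$ except with probability $\eta/2$. Likewise, all $2T$ ratios above are at most $(4T/\eta)e^{C_0Tq}$ except with probability $\eta/2$. So with probability at least $1-\eta$,
$$Z_t,\,W_t\le\Lambda:=64\,T\eta^{-5}e^{(C_0+4)Tq}\qquad\text{for all }t.$$

Assume this event and consider an ML trajectory. It has $D_T\le0$, so its term in $W_t$ is at least $e^{D_t/12}$. Hence $D_t\le12\ln\Lambda$ for every $t$.

Each trajectory of length $t$ with excess cost at most $12\ln\Lambda$ contributes at least $\Lambda^{-8}$ to $Z_t$. There are therefore at most $\Lambda^9$ of them. With $C_1=C_0+4$, Algorithm 1 never discards a prefix of this ML trajectory, so its output has minimum cost. ∎

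### B. Proof for Lemma 1

**Part (i).** Write
$$r=\sum_jc_j\sigma_j+\sum_e\gamma_ev_e,$$
where the integers $c_j$ sum to zero on each class and the integers $\gamma_e$ sum to zero on each gate. We have $c_j=r(b_j)$, and (G1) gives $|\gamma_e|\le1$. The condition $c_3+c_7=0$ and the class sums imply $c_{j+4}=-c_j$ for every $j$.

Suppose first that $c\ne0$. Put $A_j=c_j+c_{j+1}+c_{j+2}+c_{j+3}$. The gates touch no ring appliance except the tap, so $r(a_j)=A_j$ for $j\ne4$. Also $A_4=-A_0$, and hence every $|A_j|\le1$.

Since $A_j-A_{j+1}=2c_j$, all the $A_j$ have the same parity. If they were even, they would vanish and force $c=0$. So they are odd. Then $r$ is nonzero on at least seven of the $a_j$ and at least two of the $b_j$, which gives $\|r\|_0\ge9$.

Now suppose that $c=0$. Call a gate *active* if one of its coefficients is nonzero. A gate has at most three branches, so an active gate contributes the difference of two distinct branches. There are three cases.

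- If at least two tap gates are active, (G1) gives $\|r\|_0\ge10$.
- If exactly one tap gate is active, (G2) gives $r(a_4)=\pm2$, which is impossible.
- If no tap gate is active, take the earliest active gate. By (G2), it contributes $\pm2$ at an input. The only other gate touching that input is the earlier gate that wrote it, which is inactive. This is again impossible.

**Part (ii).** Since $X'_t-X_t\in L$, we can write
$$X'_t=X_0-\sigma_0+\sum_jc_j\sigma_j+\sum_e\gamma_ev_e$$
with integer coefficients. The $c_j$ sum to $1$ on the class prescribed at time $t$ and to $0$ on the other classes. The $\gamma_e$ sum to $1$ on each gate fired by time $t$ and to $0$ on the other gates.

The state $X'_t$ is binary. Looking at the $b_j$ and at the private appliances shows that every coefficient is $0$ or $1$. Thus $X'_t$ selects one position in the prescribed class and one branch of each fired gate.

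We claim that no gate fired before time $t$ changes its selected branch between times $t-1$ and $t$. For a tap gate, a change would switch five private appliances, exceeding $U=4$. If some other gate changes, take the earliest one. It contributes $\pm2$ to $X'_t-X'_{t-1}$ at an input whose writer does not change. This is impossible.

Finally, a change of position by cyclic distance $d\ge2$ switches at least $2d+1\ge5$ ring appliances other than the tap. So the position changes by at most one. It moves to a neighbor when the prescribed class changes, and it stays fixed otherwise. Every step of $X'$ therefore follows the schedule. ∎

### C. Proof for Lemma 2

**Construction.** The lattice $L$ is generated by
$$\sigma_4-\sigma_0,\quad\sigma_6-\sigma_2,\quad\sigma_3-\sigma_1,\quad\sigma_5-\sigma_1,\quad\sigma_7-\sigma_1,$$
together with the vectors $v_e-v_{e_0}$, where $e_0$ is a fixed branch of each gate and $e$ is another branch of that gate.

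Assign a *pivot* to each generator: $b_4,b_6,b_3,b_5,b_7$ for the first five, and a private appliance of $e$ for $v_e-v_{e_0}$. Each pivot has coefficient $\pm1$ in its own generator and appears in no other. Every generator has coordinate sum zero and $\ell_1$-norm at most $10$.

Let $D=2(2N+1)^8$. Choose the non-pivot coordinates of $Q\in\mathbb Z^N$ independently and uniformly from $\{2000D+1,\dots,2001D\}$. Determine the pivot coordinates by requiring $Q\perp L$. All coordinates then lie in $[1991D,2009D]$.

An integer vector $r\notin L$ is congruent modulo $L$ to a nonzero vector supported on the non-pivots. Hence $\Pr(\langle Q,r\rangle=0)\le1/D$. There are at most $(2N+1)^8$ integer vectors with $\|r\|_1\le8$. So, with probability at least $1/2$,
$$r\in\mathbb Z^N,\quad\|r\|_1\le8,\quad\langle Q,r\rangle=0\quad\Longrightarrow\quad r\in L. \tag{3}$$
Property (3) can be checked in polynomial time, and we resample until it holds. Set
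$$M=\lceil2T/\eta\rceil+3,\qquad P=MQ+b_3+b_7.$$
These powers are integers of size $O(N^8T/\eta)$, and their ratios are below $1.01$.

**Levels.** Since $Q\perp L$, the value $\ell_t=M\langle Q,X_t\rangle$ depends only on the schedule. We compute it by selecting any position in the prescribed class and any branch of each fired gate. This is possible even if no run exists. The term $b_3+b_7$ adds $1$ exactly at positions $3$ and $7$, which proves (i).

**Separation.** Let $r$ be the difference of two distinct states with $\|r\|_0\le8$. The number
$$\langle P,r\rangle=M\langle Q,r\rangle+r(b_3)+r(b_7)$$
is an integer. As $M\ge3$, it vanishes only if $\langle Q,r\rangle=0$ and $r(b_3)+r(b_7)=0$. This is excluded by (3) and Lemma 1(i). So Assumption 3 holds with $g=1$.

**Decodability.** Let the true trajectory $X$ be a run. Since $q\le1/2$ and $g=1$, we have $\lambda<1$. By Markov's inequality, the cost $\sum_t|n_t|$ of $X$ is at most $T/\eta$ with probability at least $1-\eta$. Assume this event.

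If a trajectory $X'$ has $\langle Q,X'_t-X_t\rangle\ne0$ for some $t$, its cost is at least $M-2-|n_t|>T/\eta$. Thus every ML trajectory $X'$ has $\langle Q,X'_t-X_t\rangle=0$ for all $t$.

The difference between the steps of $X'$ and $X$ in any slot is then orthogonal to $Q$ and has $\ell_1$-norm at most $8$. By (3), it lies in $L$. Summing gives $X'_t-X_t\in L$, so $X'$ is a run by Lemma 1(ii).

If $\varphi$ has exactly one solution, all runs agree on $\Omega$. By (2), every ML trajectory has accuracy at least $1-\eta/4$, which proves (ii). ∎

### D. Proof for Lemma 3

Subtract the known levels $\ell_t$. Only the readings at odd positions depend on $\xi$. The one in pass $p$ has density $f_{\xi_p}$, where $f_b$ is the Laplace density of scale $\lambda$ centered at $b$. We have
$$\int\min\{f_0,f_1\}=e^{-1/(2\lambda)}=q.$$
We may therefore generate these readings in two stages. First, declare each pass *erased* with probability $q$, independently of the other passes and of $\xi$. Then draw the reading of an erased pass from $\min\{f_0,f_1\}/q$, and the reading of any other pass from $(f_{\xi_p}-\min\{f_0,f_1\})/(1-q)$.

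A round contains no erasure with probability $(1-q)^R\le\rho\eta/4$. By Markov's inequality, fewer than $\rho k$ rounds are free of erasures, except with probability $\eta/4$. Fix an erasure pattern with this property.

The columns of $H$ indexed by the rounds containing an erasure span $\mathbb F_2^m$. Otherwise a nonzero codeword would vanish on all those rounds and have weight below $\rho k$. So the linear map from the erased flip bits to their contribution to $Hz$ is onto.

Every assignment of the unerased bits consequently has the same number of completions with $Hz=w$. The unerased bits are thus uniform under both laws, and the readings have the same conditional distribution. The two laws can differ only through the exceptional patterns, whose probability is at most $\eta/4$. ∎

### E. Proof for Proposition 1

Let $w$ be the unique solution. Build the household for an index $i^*$. Given the decoder's output, choose a uniform entry of $\Omega$ and undo its known complementation. This gives a guess for $w_{i^*}$.

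Readings drawn from $\mu_w$ come from a random run that is independent of the noise. By Lemma 2, every such run is an instance of $\mathcal H(N,T,\lambda,\eta)$. The expected accuracy is therefore at least $1/2+\eta$. By (2), the guess is correct with probability at least $1/2+3\eta/4$.

We instead give the decoder readings from $\mu$, which require no knowledge of $w$. Their rounded values can be sampled in time $\mathrm{poly}(T)$ within total variation distance $\eta/4$. By Lemma 3, the guess remains correct with probability at least $1/2+\eta/4$.

A majority of $O(\eta^{-2}\log m)$ independent trials finds $w_{i^*}$ except with probability $1/(6m)$. We repeat this for all $m$ indices. Limiting each search for $Q$ to $O(\log m)$ attempts adds at most $1/6$ to the total failure probability. ∎

### F. Proof for Theorem 2

We use two published results.

- Under randomized ETH, there is an $s_0>0$ such that no randomized algorithm decides 3-SAT in time $O(2^{s_0m})$, even when the formula is promised to have at most one solution [15].
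- For each $\theta>0$ there is a constant $A$ such that, in time $2^{\theta m}\mathrm{poly}(m)$, any 3-CNF formula on $m$ variables can be written as a disjunction of at most $2^{\theta m}$ 3-CNF formulas on the same variables, each with at most $Am$ clauses [16].

Take $c=\theta=s_0/3$, and take $C$ from Proposition 1. Suppose that a decoder as in the theorem exists.

Given a formula with at most one solution, write it as such a disjunction. Each resulting formula also has at most one solution. Apply the procedure of Proposition 1 to each, stopping every decoder call after $2^{cm}$ steps. Accept if any returned assignment satisfies the original formula.

This algorithm never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $2/3$. Its running time is $2^{2s_0m/3+o(m)}$, which is a contradiction. ∎

### G. Proof for Corollary 1

Part (i) follows from Theorem 1.

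For (ii), put $N=\lceil Cm\rceil$. Let $T$ be the least integer with $T\ge4CN$ and $\omega(T)\lfloor\ln T\rfloor\ge2Cm$, where we take $C$ to be an integer. Since $\omega$ is nondecreasing and unbounded, $T=2^{o(m)}$. Choose a rational $\lambda$ with $Cm\le Tq\le2Cm$. These parameters are computable in time $2^{o(m)}$, satisfy (1), and have $Tq\le\omega(T)\ln T$. A polynomial-time decoder runs in time $2^{o(m)}$ on them, contradicting Theorem 2.

For (iii), add variables fixed by unit clauses until the formula has $m$ variables and at most $2m$ clauses. This preserves the number of solutions. Take $C$ from Proposition 1 with $A=2$. Choose $N$ and $\lambda$ as above, with $T\ge4CN$ polynomial in $m$ and $T^a\ge2Cm$. A polynomial-time decoder then solves uniquely satisfiable 3-CNF formulas in randomized polynomial time. By the theorem of Valiant and Vazirani [17], this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
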